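\documentclass[12pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\Ave}[1]{\left\langle #1 \right\rangle}

\begin{document}

\title{Sharp Threshold for Replica Zeros of $\pm J$ Ising Spin Glass\\ on Trees at Zero Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zeros of the moment $[e^{-yE_{\rm g}}]$ of the ground-state energy are studied for the symmetric $\pm J$ Ising model with pair interactions on arbitrary finite trees, with random fields $\pm1$ on the leaves. Here $y$ is the zero-temperature replica number. We prove that the real points which these zeros can approach form exactly the half-line $y\le\log\sqrt3$. Every larger real $y$ has a zero-free neighborhood that is independent of the size, shape and degrees of the tree. On the other hand, the zeros of trees of maximum degree four are dense in an open set containing all real $y<\log\sqrt3$. We construct a sequence of such trees whose limiting generating function is infinitely differentiable but analytic at no point of the half-line, and whose expansion at $y=0$ diverges. We also obtain the optimal rate of approach. Among trees with at most $N$ sites and maximum degree at most four, the nearest zero to a given real $y<\log\sqrt3$ is at a distance of order $1/\log N$. At $y=0$ the same rate holds for every fixed degree bound of at least four.
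\end{abstract}

\section{Introduction}

The replica method recovers the free energy of a disordered system from the moments $[Z^n]$ of its partition function by continuation to $n=0$. A long-standing concern is that $\lim_{N\to\infty}N^{-1}\log[Z^n]$ need not be analytic in $n$ \cite{Hemm}. In the spirit of Yang and Lee \cite{YL}, one can look for its singularities through the complex zeros of $[Z^n]$, called replica zeros (RZs). For a discrete random energy model these zeros detect replica symmetry breaking \cite{Ogur}.

Obuchi, Kabashima and Nishimori \cite{OKN} applied this idea to the $\pm J$ model on Cayley trees (CTs), in the limit $\beta\to\infty$ with $y=\beta n$ fixed. For pair interactions they found two kinds of behavior numerically. With coordination number $c=3$ the RZs stay on the line ${\rm Im}\,y=\pi/2$. With $c=4$ they appear to approach one real point,
\begin{equation}
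y_c=\log\sqrt3\approx0.5493,
\end{equation}
where a fixed point of the cavity recursion bifurcates. In both cases their picture leaves the physical point $y=0$ regular. A later numerical study \cite{OKNO} found that RZs spread much more widely on hierarchical lattices than on CTs, and suggested finite dimensionality as a possible cause.

We ask how much of this picture follows from the absence of cycles. The answer has three parts, all for pair interactions and fields $\pm1$ on the leaves. Firstly, $y_c$ is a bound for \emph{all} trees: RZs never approach a real point above it, even if the degrees are unbounded (Theorem \ref{th:free}). Secondly, no zero-free interval survives below $y_c$. Trees of maximum degree four have RZs near every $y\le y_c$, and a single sequence of such trees can be singular at all these points, including $y=0$ (Theorem \ref{th:dense}). Thirdly, the fastest approach to a real point below $y_c$ by trees of maximum degree four is of order $1/\log N$. At the origin, no larger fixed degree bound improves this order (Theorem \ref{th:rate}).

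The closest rigorous work on this distribution comes from phylogenetics. After a gauge transformation, the ground-state energy is an affine function of the parsimony length of a random two-state character. Steel \cite{Steel} computed its distribution on binary trees and showed that it does not depend on their shape. Steel, Goldstein and Waterman \cite{SGW} proved a central limit theorem and large deviation bounds. To our knowledge, the real accumulation points of the zeros have not been determined for general trees.

Several of our tools come from the study of ordinary partition function zeros. The passage from contraction of a tree recursion to a zero-free region follows \cite{PR,LSS}, and the use of Montel's theorem to produce zeros follows \cite{PR,BBGPR}. Bencs, Buys, Guerini and Peters \cite{BBGP} showed that CTs are not extremal for the Lee--Yang zeros of the antiferromagnet. Regular trees with long chains attached to their leaves were used for the hard-core model in \cite{PRR}, where the zeros accumulate at the critical fugacity. Continuous families of singularities in field and temperature were observed numerically for the Bethe spin glass in \cite{Mats}. The main additional ingredients here are a contraction inequality that holds down to $y_c$ for every degree, a balance between chain length and tree depth that places zeros near any prescribed point below $y_c$, and a size-weighted estimate that gives the matching logarithmic bound.

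The paper is arranged as follows. Section 2 derives the recursion and reviews the case of degree three. Section 3 states and proves the three theorems. Section 4 discusses their meaning and their assumptions, and sec.\ 5 is a summary. The elementary inequalities needed in sec.\ 3 are proved in the appendices.

\section{Formulation}

In this section we reduce the moment to a recursion for one number per site. Two coordinates for this number will be useful.

\subsection{Replica zeros of a tree}

Let $T$ be a tree with $N\ge3$ sites, and let
\begin{equation}
H=-\sum_{\Ave{i,j}}J_{ij}S_iS_j-\sum_{i\ {\rm leaf}}h_iS_i ,\qquad S_i=\pm1 .
\end{equation}
All $J_{ij}$ and $h_i$ are independent and equal $\pm1$ with probability $1/2$. We write $[\cdots]$ for the average over them, $E_{\rm g}=\min H$, and
\begin{equation}
\Xi_T(y)=\lim_{\beta\to\infty}[Z^{y/\beta}]=[e^{-yE_{\rm g}}],\qquad g_T(y)=\frac1N\log\Xi_T(y).
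\end{equation}
The RZs of $T$ are the complex zeros of $\Xi_T$. Throughout, $x=e^y$, $x_0=e^{y_0}$ and $\xi=x-1$.

In a rooted tree the fields act on the sites without children, which we again call leaves. Inserting a site in the middle of a bond multiplies $\Xi_T$ by $x$, since
\[
\min_{S}(-JSS'-J'SS'')=-1-JJ'S'S''.
\]
We may therefore root a tree at such an inserted site. If its maximum degree is at most $\Delta$, where $\Delta\ge3$, every site then has at most $\Delta-1$ children.

\subsection{The Bethe--Peierls recursion}

\subsubsection{General formula}

The following is the recursion of \cite{OKN}, written for unequal branches; for a single sample it is Hartigan's algorithm \cite{Hart}. Write the least energy of the subtree rooted at $v$, given $S_v$, as $E_v+|h_v|-h_vS_v$. Thus $E_v$ is its ground-state energy and $h_v$ is the cavity field. Let $1,\dots,d$ be the children of $v$, and suppose that their cavity fields are integers. Minimizing over $S_i$, including the bond to $v$, gives
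\[
E_i-1+|X_i|-X_iS_v,\qquad X_i=J_{vi}\,{\rm sgn}(h_i),
\]
where ${\rm sgn}(0)=0$. Hence $h_v=\sum_iX_i$ is again an integer, and $E_v=\sum_i(E_i-1+|X_i|)-|h_v|$.

Put $A_v=[x^{-E_v}1_{h_v=0}]$ and $B_v=[x^{-E_v}1_{h_v>0}]$. By symmetry, the moment of the subtree is $\Xi_v=A_v+2B_v$. At a leaf, $A_v=0$ and $B_v=x/2$. Independence of the branches yields
\begin{equation}
A_v=C_0,\quad B_v=\sum_{j\ge1}x^jC_j,\qquad
\sum_jC_jt^j=\prod_{i=1}^d\left(B_it+xA_i+B_it^{-1}\right).
\label{eq:AB}
\end{equation}
In particular, a site with one child only multiplies $A$ and $B$ by $x$.

\subsubsection{Random-walk form}

Set $Y_v=xA_v+2B_v$ and $q_v=xA_v/Y_v$. From now on let $X=X_1+\dots+X_d$ be a sum of independent steps with $\mP(X_i=0)=q_i$ and $\mP(X_i=\pm1)=(1-q_i)/2$. Define
\begin{equation}
U(q)=\mP(X=0),\qquad D(q;x)=\mE\varphi(X),\qquad \varphi(j)=x^{\max(|j|-1,0)} .
\end{equation}
These are polynomials, affine in each $q_i$, so they make sense for complex arguments. Equation (\ref{eq:AB}) becomes
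\begin{equation}
q_v=F_d(q;x)\equiv\frac UD,\qquad Y_v=xD\prod_iY_i,\qquad \Xi_v=Y_v\left(1-\frac{\xi q_v}{x}\right).
\label{eq:q}
\end{equation}
At a leaf, $q_v=0$ and $Y_v=x$. For $d=1$ we have $D=1$ and $F_1(q)=q$.

\subsubsection{Sites with two or three children}

For small $d$ the coordinate $w_v=xA_v/B_v$ is simpler. It satisfies $q_v=w_v/(w_v+2)$ and
\begin{equation}
w_v=\frac{P_d}{Q_d},\qquad B_v=xQ_d\prod_iB_i,\qquad \Xi_v=\frac{B_v}{x}(w_v+2x).
\label{eq:w}
\end{equation}
With $e_1,e_2,e_3$ the elementary symmetric polynomials of $w_1,w_2,w_3$,
\begin{equation}
\begin{aligned}
P_2&=2+w_1w_2, & Q_2&=x+w_1+w_2,\\
P_3&=2e_1+e_3, & Q_3&=3+x^2+xe_1+e_2 .
\end{aligned}
\label{eq:PQ}
\end{equation}

\subsection{Remarks}

\subsubsection{Binary sites and trees of degree three}\label{sec:binary}

Let $\mu$ be a root of $\mu^2=x\mu+2$, and put $\Lambda_v=x^2A_v+x\mu B_v$. For $d=2$, eq.\ (\ref{eq:AB}) reads $A_v=x^2A_1A_2+2B_1B_2$ and $B_v=x^2(A_1B_2+A_2B_1+B_1B_2)$. It follows that
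\begin{equation}
\Lambda_v=\Lambda_1\Lambda_2 .
\label{eq:mult}
\end{equation}
This is a form of Steel's shape independence \cite{Steel}.

It also explains the line observed in \cite{OKN}. For a binary tree with $k$ leaves, $\Lambda=(x^2\mu/2)^k$ for both roots $\mu$. The moment is a fixed linear combination of these two quantities, so $\Xi=(x^2/2)^{k-1}\Pi_k$, where
\[
\Pi_1=x,\qquad \Pi_2=x^2+1,\qquad \Pi_{k+1}=x\Pi_k+2\Pi_{k-1}.
\]
Thus $\Pi_k$ is the characteristic polynomial of the real antisymmetric tridiagonal matrix with superdiagonal $1,\sqrt2,\dots,\sqrt2$, and its roots are imaginary. All RZs of a tree of maximum degree at most three therefore satisfy ${\rm Im}\,y=\pi/2$ modulo $\pi$.

\subsubsection{Zeros and analyticity}\label{sec:vitali}

Suppose that $g_T\to g$ on $\mR$ along a sequence of trees, infinitely many of which have no RZ in a fixed disk centered at $y_0\in\mR$. Since $|E_{\rm g}|\le2N$, the corresponding holomorphic functions $g_T$ are bounded at $y_0$ and have real parts bounded above. They are locally bounded by the Borel--Carath\'eodory inequality. Vitali's theorem then shows that $g$ is analytic at $y_0$.

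\section{Results}

\subsection{Absence of replica zeros above $y_c$}

\begin{theorem}\label{th:free}
For every real $y_0>y_c$ there is an $r>0$, depending only on $y_0$, such that no tree has an RZ in $|y-y_0|<r$. Consequently every pointwise limit of functions $g_T$ on $\mR$ is analytic on $(y_c,\infty)$.
\end{theorem}

The proof rests on the following real inequality, established in Appendix \ref{app:contr}.

\begin{lemma}\label{lem:contr}
Let $x>\sqrt3$, $d\ge2$ and $q\in[0,1/2]^d$. Then $0\le F_d\le1/2$ and $\sum_i|\partial_iF_d|<1$, where $\partial_i=\partial/\partial q_i$.
\end{lemma}

For $d=3$ and $q=0$ the sum equals $6/(3+x^2)$, so the constant $\sqrt3$ cannot be lowered.

\begin{proof}[Proof of Theorem \ref{th:free}]
Let $I_\delta$ be the closed complex $\delta$-neighborhood of $[0,1/2]$. We first find $\delta>0$, $\theta<1$ and $C$ such that
\begin{equation}
D\ne0,\qquad\sum_i|\partial_iF_d|\le\theta,\qquad|\partial_xF_d|\le C
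\label{eq:unif}
\end{equation}
for all $d\ge2$, $q\in I_\delta^d$ and $|x-x_0|\le\delta$. For any finite set of values of $d$ this follows from Lemma \ref{lem:contr} by compactness.

To treat large $d$, put $\gamma=\xi^2/(2x)$. At $x=x_0$ and $q_i\in[0,1/2]$ we have $|q_i|+|1-q_i|=1$, whereas $1+(1-q_i)\gamma\ge1+\gamma/2>1$. Hence there are $\delta_1>0$ and $a<a'$ such that
\[
|x|>1,\qquad |q_i|+|1-q_i|\le a,\qquad|1+(1-q_i)\gamma|\ge a'
\]
for $q_i\in I_{\delta_1}$ and $|x-x_0|\le\delta_1$. For every integer $j$ we have $|\varphi(j)-(x^j+x^{-j})/x|\le3$. Therefore
\[
\left|D-\frac2x\prod_i\bigl(1+(1-q_i)\gamma\bigr)\right|\le3a^d,\qquad|U|\le a^d .
\]
For large $d$ this gives $D\ne0$ and $|F_d|\le|x|(a/a')^d$. By Cauchy's estimate, each first derivative of $F_d$ is $O((a/a')^d)$ on the neighborhoods of size $\delta_1/2$. This proves (\ref{eq:unif}). Since $x_0/(x_0-1)>1$, we may also assume that $x/\xi\notin I_\delta$ whenever $|x-x_0|\le\delta$.

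Now let $|x-x_0|\le\min\{\delta,(1-\theta)\delta/C\}$. By Lemma \ref{lem:contr}, all $q_v(x_0)$ lie in $[0,1/2]$. We show by induction from the leaves that $Y_v\ne0$ and $|q_v(x)-q_v(x_0)|\le\delta$. The step is trivial for $d=1$. For $d\ge2$, eq.\ (\ref{eq:unif}) and the convexity of $I_\delta$ give $Y_v\neq0$ and
\[
|q_v(x)-q_v(x_0)|\le\theta\delta+C|x-x_0|\le\delta .
\]
The last identity in (\ref{eq:q}) now shows that $\Xi_T\ne0$. Analyticity follows from sec.\ \ref{sec:vitali}.
\end{proof}

\subsection{Dense zeros and breaking of analyticity below $y_c$}

Define the open set
\begin{equation}
\Omega=\{y\in\mC:\ 2<|3+e^{2y}|<6\}.
\end{equation}
Its intersection with the real axis is $(-\infty,y_c)$.

\begin{theorem}\label{th:dense}
{\rm (i)} The RZs of trees of maximum degree at most four are dense in $\Omega$.

{\rm (ii)} There is a sequence of such trees, with $N\to\infty$, for which $g=\lim g_T$ exists and is infinitely differentiable on $\mR$, but is analytic at no point of $(-\infty,y_c]$. The Taylor series of $g$ at $y=0$ has radius of convergence zero, and the RZs of this sequence approach every point of $(-\infty,y_c]$.
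\end{theorem}

Together with Theorem \ref{th:free}, this shows that the closure of the set of all RZs meets $\mR$ exactly in $(-\infty,y_c]$. The same holds under any degree bound $\Delta\ge4$.

The construction uses the fixed point $w=0$ in two ways. Along a chain it attracts, while in a branching tree it repels. We first shrink $w$ with a long chain, and then amplify it until the two effects cancel in modulus. The remaining phase rotates rapidly with $y$, which produces zeros.

\subsubsection{Construction of the trees}

Let $T_{0,0}$ be a root with two leaves. Let $T_{m+1,0}$ be a new root whose three children are two leaves and the root of $T_{m,0}$. Finally, let $T_{m,L+1}$ be a new root joined to the roots of three copies of $T_{m,L}$. The tree $T_{m,L}$ has maximum degree at most four, and at most $3^L(3m+4)$ sites. Denote the value of $w$ at its root by $w_{m,L}(y)$; this is a meromorphic function of $y$. Put
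\[
\lambda=\frac2{3+x^2},
\]
so that $\Omega$ is the set where $|\lambda|<1<|3\lambda|$. By (\ref{eq:PQ}), $w_{0,0}=2/x$ and $1/w_{m+1,0}=1/(\lambda w_{m,0})+x/2$. Hence
\begin{equation}
w_{m,0}=\frac{\kappa\lambda^m}{1-\lambda^{m+1}},\qquad\kappa=\frac{2(1-\lambda)}x .
\label{eq:chain}
\end{equation}
The branching step is $w_{m,L+1}=R_y(w_{m,L})$, where
\begin{equation}
R_y(w)=\frac{w^3+6w}{3w^2+3xw+3+x^2},\qquad R_y(0)=0,\quad R_y'(0)=3\lambda .
\end{equation}
The numerator and denominator have a common root only if $x^2=-3$ or $x^2=-12\pm9i$. Thus $R_y$ has degree three throughout $\Omega$.

We use two classical facts about a rational map $R$ of degree at least two with a repelling fixed point at $0$ \cite[\S4 and \S8]{Miln}.
\begin{itemize}
\item There is a meromorphic function $\Phi$ on $\mC$, the Poincar\'e function, with $\Phi(0)=0$, $\Phi'(0)=1$ and $R(\Phi(z))=\Phi(R'(0)z)$. In a holomorphic family of such maps it depends holomorphically on the parameter.
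\item The forward images of any neighborhood of $0$ cover the Riemann sphere, apart from at most two exceptional points. An exceptional point has only one preimage under $R$. In particular, $\Phi$ takes every non-exceptional value.
\end{itemize}
We write $\Phi_y$ for the Poincar\'e function of $R_y$.

\begin{lemma}\label{lem:scale}
Fix $y_0\in\Omega$. Let $m_L$ be the least $m\ge0$ with $3^L|\lambda(y_0)|^{L+m}\le1$, and put $M_L=L+m_L$. Both $m_L$ and $M_L$ are of order $L$.

{\rm (a)} Every subsequence of the functions $\zeta\mapsto w_{m_L,L}(y_0+\zeta/M_L)$ has a further subsequence converging to a nonconstant meromorphic function $\Psi$ on $\mC$, locally uniformly in the spherical metric.

{\rm (b)} Suppose that $x_0^2\ne1$, and let $\tau(y)$ be holomorphic near $y_0$ with $\tau(y_0)\ne0$. For all large $L$, the equation $w_{m_L,L}(y)=\tau(y)$ has a solution with $|y-y_0|=O(1/L)$.
\end{lemma}

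\begin{proof}
The order of $m_L$ follows from $|\lambda|<1<|3\lambda|$. By (\ref{eq:chain}), the local inverse of $\Phi_y$ at $0$ maps $w_{m,0}$ to $\kappa\lambda^m(1+o(1))$ as $m\to\infty$, uniformly for $y$ near $y_0$. Hence
\[
w_{m_L,L}(y)=\Phi_y\left(\kappa\,3^L\lambda^{M_L}(1+o(1))\right).
\]
The modulus of $3^L\lambda(y_0)^{M_L}$ lies between $|\lambda(y_0)|$ and $1$, so along a further subsequence this number tends to some $\omega\ne0$. The limit in (a) is then
\[
\Psi(\zeta)=\Phi_{y_0}\left(\kappa(y_0)\,\omega\, e^{\alpha\zeta}\right),\qquad
\alpha=\frac{\lambda'(y_0)}{\lambda(y_0)}=-\frac{2x_0^2}{3+x_0^2}\ne0 .
\]

For (b), the preimages under $R_y$ of a finite value $\tau\ne0$ are the roots of
\[
w^3-3\tau w^2+(6-3x\tau)w-\tau(3+x^2).
\]
They all coincide only if $\tau^2=2-x\tau$ and $\tau^2=3+x^2$. These equations imply $(1+x^2)^2=x^2(3+x^2)$, that is, $x^2=1$. Thus $\tau(y_0)$ is not exceptional. The function $\Phi_{y_0}$ takes this value at a nonzero argument, so $\Psi$ takes it as well. By Hurwitz's theorem, every subsequence has a further subsequence along which the equation has solutions with $\zeta$ bounded. This proves (b).
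\end{proof}

\begin{proof}[Proof of Theorem \ref{th:dense}{\rm (i)}]
Take $\tau=-2x$. Because $xA=wB$, every solution of $w=-2x$ satisfies $A+2B=0$ and is an RZ. The excluded points with $x_0^2=1$ are isolated, so the RZs are dense in $\Omega$.
\end{proof}

\subsubsection{A single sequence singular on the whole half-line}

Zeros of different finite trees do not by themselves imply a singularity of a limit. We use (\ref{eq:mult}) to let each of the trees above occupy a positive fraction of one large tree. Random fractions prevent cancellation, as in the classical argument for random power series \cite{Kaha}.

\begin{proof}[Proof of Theorem \ref{th:dense}{\rm (ii)}]
List all the trees $T_{m,L}$ as $T^{(1)},T^{(2)},\dots$, and let $N_j$ be the size of $T^{(j)}$. Take $\mu=(x+\sqrt{x^2+8})/2$. The root value $\Lambda^{(j)}$ of $T^{(j)}$ is holomorphic in $|{\rm Im}\,y|<\pi/2$ and positive on $\mR$. Thus $f_j=\log\Lambda^{(j)}$ is real analytic on $\mR$. Choose $\varepsilon_j>0$ with
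\begin{equation}
\sum_j\varepsilon_j\left(N_j+1+\max_{0\le k\le j}\ \max_{-j\le y\le j}\left|\frac{d^kf_j}{dy^k}\right|\right)<\infty ,
\label{eq:eps}
\end{equation}
and let $a_j$ be independent and uniform on $(0,\varepsilon_j)$.

For each large integer $M$, take $\lfloor Ma_j\rfloor$ copies of $T^{(j)}$ for every $j$. There are finitely many copies in all. Join them into one tree by repeatedly placing a new root above two existing roots. The result has maximum degree at most four and $\sum_j\lfloor Ma_j\rfloor(N_j+1)-1$ sites. By (\ref{eq:mult}), it satisfies $\log\Lambda=\sum_j\lfloor Ma_j\rfloor f_j$. For real $y$ we have $A,B\ge0$, so $\Xi/\Lambda=(A+2B)/(x^2A+x\mu B)$ lies between two positive constants depending only on $y$. Dominated convergence as $M\to\infty$ gives
\begin{equation}
g(y)=\frac{\sum_ja_jf_j(y)}{\sum_ja_j(N_j+1)} .
\label{eq:g}
\end{equation}
This function is infinitely differentiable by (\ref{eq:eps}).

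Fix a real $y_0<y_c$ and $0<r<\pi/2$. Apply Lemma \ref{lem:scale}(b), with $\tau=-\mu$, at a nonzero real point close to $y_0$. It gives an index $j$ for which $\Lambda^{(j)}$ has a zero in $|y-y_0|<r$. The Taylor series of $f_j$ at $y_0$ then has radius less than $r$, since otherwise its exponential would equal $\Lambda^{(j)}$ in that disk.

Now fix all weights except $a_j$. At most one value of $a_j$ can give the numerator of (\ref{eq:g}) a Taylor radius of at least $r$ at $y_0$, because the difference of two such numerators is a nonzero multiple of $f_j$. By Fubini's theorem this event has probability zero. Hence, almost surely, the Taylor radius of $g$ is zero at every rational $y_0<y_c$, including $0$. Fix weights with this property. The set of points of analyticity is open, so it is disjoint from $(-\infty,y_c]$. The assertion about RZs follows from sec.\ \ref{sec:vitali}.
\end{proof}

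\subsection{Rate of approach to the real axis}

Let $r_\Delta(y_0,N)$ be the least distance from $y_0$ to an RZ of a tree with at most $N$ sites and maximum degree at most $\Delta$.

\begin{theorem}\label{th:rate}
Suppose either that $\Delta=4$ and $y_0<y_c$ is real, or that $\Delta\ge4$ and $y_0=0$. There are constants $c_1,c_2>0$, depending on $\Delta$ and $y_0$, such that for all large $N$
\begin{equation}
\frac{c_1}{\log N}\le r_\Delta(y_0,N)\le\frac{c_2}{\log N}.
\end{equation}
\end{theorem}

\subsubsection{Lower bound}

Below $y_c$ the recursion can enlarge absolute errors. In the two cases of the theorem it does not enlarge relative errors to first order. This alone is not enough, since the depth of a tree may be of order $N$. The next lemma handles the depth by weighting each error with a small power of the size of the subtree.

\begin{lemma}\label{lem:slow}
Fix $x_0,K>0$. For finitely many $d\ge2$, let $G_d(z;x)=P_d(z)/Q_d(z;x)$ be ratios of real polynomials such that $Q_d>0$ and $0\le G_d\le K$ on $[0,K]^d$ at $x=x_0$. Suppose that there are $0<\theta<1$ and $C\ge1$ such that, for each $d$ and each $z\in[0,K]^d$, some $\sigma\in[0,1]$ satisfies, at $x=x_0$,
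\begin{equation}
\sum_iz_i|\partial_iG_d|\le(1-\sigma)G_d,\qquad|\partial_iG_d|\le\theta+C\sigma,\qquad z_iz_j\le C\sigma G_d .
\label{eq:cond}
\end{equation}
The last inequality is required only for pairs $(i,j)$ for which $\partial_i\partial_jG_d(\cdot\,;x_0)$ is not identically zero.

Run this recursion on a rooted tree, with $z_v=0$ at the leaves and $G_1(z)=z$. For every $\delta>0$ there is a $c>0$ with the following property. If $N$ is large, the tree has at most $N$ sites and $|x-x_0|\le c/\log N$, then no denominator vanishes and $|z_v(x)-z_v(x_0)|\le\delta$ at every site.
\end{lemma}

\begin{proof}
Let $N_v$ be the size of the subtree at $v$, and put
\[
s=\frac1{\log N},\qquad\bar z_v=z_v(x_0),\qquad W_v=\bar z_v^{\,1-s}N_v^s .
\]
Since $1\le N_v^s\le e$, we have $W_v\le e\max(1,K)$ and $\bar z_v\le\max(1,K)W_v$. It suffices to prove, for a sufficiently small fixed $\varepsilon\in(0,1)$, that
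\begin{equation}
|z_v(x)-\bar z_v|\le\varepsilon W_v .
\label{eq:ind}
\end{equation}
This holds at the leaves and passes through sites with one child.

Let $v$ have $d\ge2$ children satisfying (\ref{eq:ind}). Write $z$ and $\bar z$ for their values at $x$ and at $x_0$. For small $\varepsilon$ and $c$, the point $(z,x)$ lies in a fixed neighborhood of $[0,K]^d\times\{x_0\}$ on which $Q_d$ is bounded away from zero. Expand $G_d(z;x_0)$ about $\bar z$. By H\"older's inequality and $\sum_iN_i\le N_v$, the modulus of the linear term is at most
\begin{align*}
\varepsilon\Bigl(\sum_i|\partial_iG_d|\bar z_i\Bigr)^{1-s}\Bigl(\sum_i|\partial_iG_d|N_i\Bigr)^s
&\le\varepsilon W_v(1-\sigma)^{1-s}(\theta+C\sigma)^s\\
&\le\varepsilon W_v\{(1-s)(1-\sigma)+s(\theta+C\sigma)\}.
\end{align*}
Each pair $(i,j)$ contributing to the Taylor remainder satisfies
\[
W_iW_j\le eC\sigma^{1-s}W_v\le eC(\sigma+s)W_v .
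\]
So the remainder is at most $C'\varepsilon^2(\sigma+s)W_v$, with $C'$ independent of $\varepsilon$ and $N$. Adding the two bounds gives
\[
|G_d(z;x_0)-\bar z_v|\le\varepsilon W_v\{1-s(1-\theta-C'\varepsilon)-\sigma(1-s-Cs-C'\varepsilon)\}.
\]
If $C'\varepsilon\le(1-\theta)/2$ and $N$ is large, this is at most $\varepsilon W_v\{1-s(1-\theta)/2\}$. In particular, $|G_d(z;x_0)|=O(W_v)$.

Changing $x_0$ to $x$ multiplies $G_d$ by $Q_d(z;x_0)/Q_d(z;x)=1+O(|x-x_0|)$. The additional error is $O(csW_v)$, which is at most $\varepsilon W_vs(1-\theta)/2$ for small $c$. This completes the induction.
\end{proof}

Appendix \ref{app:rel} verifies the hypotheses in both cases. For $y_0=0$ we use the recursion (\ref{eq:q}) with $K=1/2$ and $d\le\Delta-1$. The lemma gives $Y_v\ne0$ and $q_v$ bounded, so $\Xi_T\ne0$ by (\ref{eq:q}), as $\xi$ is small. For $\Delta=4$ we use (\ref{eq:w}) with $K=2/x_0$ and $d\le3$. The lemma gives $B_v\ne0$ and $w_v$ close to $[0,2/x_0]$, so $\Xi_T\ne0$ by (\ref{eq:w}). This proves the lower bound in Theorem \ref{th:rate}.

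\subsubsection{Upper bound}

It suffices to find, for every large $L$, a tree of maximum degree at most four with $e^{O(L)}$ sites and an RZ within $O(1/L)$ of $y_0$. For $y_0\ne0$ this is Lemma \ref{lem:scale}(b) with $\tau=-2x$. At the origin the value $w=-2$ is exceptional, reflecting the identity $\Xi_T(0)=1$, and a further argument is needed.

For a rooted tree $T$, let $T'$ have a new root whose children are the root of $T$ and one leaf. Define $T''$ in the same way with two leaves. In terms of the root quantities of $T$, eq.\ (\ref{eq:AB}) gives
\[
\Xi_{T'}=x^3A+x(1+x^2)B,\qquad2\Xi_{T''}=x^2\Xi_{T'}+x^3\Xi_T .
\]
Wherever none of the three trees has an RZ, the function
\begin{equation}
V=-\frac{\Xi_{T'}}{x\Xi_T}=-\frac{1+x^2}2-\frac{x+1}2\,\frac{\xi q}{x-\xi q}
\label{eq:V}
\end{equation}
is therefore holomorphic and omits $0$ and $1$.

In the coordinate $q$, the map $R_y$ is
\[
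q\mapsto\frac{4q^3+6q(1-q)^2}{4+6\xi q(1-q)^2+\xi(x+1)(1-q)^3}.
\]
There are constants $K_0,c_0>0$ such that this map at least doubles $|q|$ whenever $|\xi|\le1$, $|q|\ge K_0$ and $|\xi q|\le c_0$. Indeed, for $K_0$ large and $c_0$ small, the numerator then has modulus at least $8|q|^3$ and the denominator at most $4|q|^2$.

Take $m_L$ and $M_L$ from Lemma \ref{lem:scale} with $y_0=0$. Let $\rho_L$ be the least modulus of an RZ of the trees $T_{m_L,j}$, $T'_{m_L,j}$ and $T''_{m_L,j}$ with $L\le j\le2L$. All of them have $e^{O(L)}$ sites. Suppose that $M_L\rho_L\to\infty$ along a subsequence. We may assume that the convergence in Lemma \ref{lem:scale}(a) also holds along it.

A nonconstant meromorphic function on $\mC$ has dense image, so there is a $\zeta_0\ne0$ with $K_0<|\Psi(\zeta_0)/(\Psi(\zeta_0)+2)|<\infty$. At $y=\zeta_0/M_L$ and for large $L$, the root of $T_{m_L,L}$ has $|q|>K_0$, and $|\xi|$ is of order $1/L$. After $O(\log L)$ doublings we reach an index $j_L\in[L,2L]$ for which the root of $T_{m_L,j_L}$ satisfies
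\begin{equation}
|\xi q|>c_0\qquad\text{at }y=\zeta_0/M_L,
\label{eq:escape}
\end{equation}
where $q=\infty$ is allowed.

Let $V_L(\zeta)$ be the function (\ref{eq:V}) for this tree at $y=\zeta/M_L$. It is holomorphic and omits $0$ and $1$ in $|\zeta|<M_L\rho_L$. By Montel's theorem, these functions eventually form a normal family on every disk. For real $\zeta$ we have $0\le q\le1$, so $V_L(\zeta)\to-1$. Every limit function is thus the constant $-1$, and $V_L(\zeta_0)\to-1$. By (\ref{eq:V}) this forces $\xi q\to0$, contradicting (\ref{eq:escape}). Hence $\rho_L=O(1/L)$, and Theorem \ref{th:rate} is proved. \qed

\section{Discussion}

\subsection{Implications for the replica method}

Equation (\ref{eq:AB}) is the replica symmetric recursion, and it is exact on every finite tree. Theorem \ref{th:dense} shows that this exactness, even with bounded degrees, does not justify analytic continuation after the limit $N\to\infty$. In our example $g$ is analytic for $y>y_c$, but it is not analytic on any interval below $y_c$.

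The first derivative keeps its meaning. The functions $g_T$ are convex and $g$ is differentiable, so $-g'(0)$ is still the limit of $[E_{\rm g}]/N$. What fails is the convergence of the expansion in $y$. The mechanism resembles a Griffiths singularity \cite{Grif}: each term of (\ref{eq:g}) is analytic on $\mR$, and rare large subtrees bring the singularities arbitrarily close. Theorem \ref{th:dense}(i) also shows that the RZs of a family of lattices can fill a two-dimensional region without any cycles.

\subsection{Role of the assumptions}

Degree four is the smallest for which Theorem \ref{th:dense} can hold, by sec.\ \ref{sec:binary}. Some degree bound is needed in Theorem \ref{th:rate}. For a star with $d$ leaves, $\Xi=x^d\,\mE x^{|X|}$, where $X$ is a simple random walk of $d$ steps. At $y=\zeta/\sqrt d$ the expectation converges locally uniformly to $e^{\zeta^2/2}{\rm erfc}(-\zeta/\sqrt2)$, which has complex zeros. Stars thus have RZs within $O(N^{-1/2})$ of the origin. We have not determined the optimal rate for $\Delta\ge5$ and $y_0\ne0$.

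Our examples are irregular trees, and we make no claim that regular CTs are singular at the origin. Theorem \ref{th:free} is restricted to pair interactions; for three-spin interactions, the numerical results of \cite{OKN} indicate an accumulation point near $y=0.86$, above $y_c$. Positive temperatures and non-integer boundary fields are not covered.

\section{Summary}

We have determined where the zero-temperature RZs of the symmetric $\pm J$ model with pair interactions and boundary fields $\pm1$ can approach the real axis on trees. The set is empty for maximum degree three. It is exactly $(-\infty,\log\sqrt3]$ for every larger degree bound, and also without a degree bound. A single sequence of trees of maximum degree four breaks analyticity on this entire half-line. For degree four the fastest approach to an interior point is of order $1/\log N$, and at $y=0$ this remains true for any larger fixed degree bound. It would be interesting to know whether a typical random tree is singular on the same half-line.

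\appendix

\section{Return probability at the corners of the cube}\label{app:corner}

A function that is convex in each coordinate separately attains its maximum over $[0,1/2]^d$ at a corner. Both of our inequalities for $F_d$ are reduced to the corners in this way, so we first collect the values of $U$ there.

Let $b_m=2^{-m}\binom m{\lfloor m/2\rfloor}$ be the probability that a simple random walk of $m$ steps ends at $0$ or $1$. Then $b_0=1$ and $b_{2j-1}=b_{2j}=\frac{2j-1}{2j}b_{2j-2}$. The mean absolute displacement of this walk is $mb_{m-1}$.

\begin{lemma}\label{lem:corner}
Let $d\ge2$. Suppose that $k$ coordinates of $q$ equal $1/2$ and the others equal $0$.
\begin{enumerate}
\item[\rm(i)] If $k=0$, then $(U,\partial_iU)$ is $(0,b_{d-1})$ for odd $d$ and $(b_{d-1},-b_{d-1})$ for even $d$.
\item[\rm(ii)] If $k\ge1$, then $b_{d-1}/2\le U\le b_{2d}$.
\item[\rm(iii)] If $k=1$ and $q_1=1/2$, then $2U=|\partial_1U|=b_{d-1}$. Moreover, $\sum_{i>1}|\partial_iU|$ is $0$ for odd $d$ and $b_{d-1}/2$ for even $d$.
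\item[\rm(iv)] If $k\ge2$, then $|\partial_iU|\le b_{2d-2}/d$ for all $i$.
\end{enumerate}
In particular, $U\le1/2$ and $|\partial_iU|\le1/2$ on the whole cube $[0,1/2]^d$.
\end{lemma}

\begin{proof}
With $X^{(i)}=X-X_i$, we have $\partial_iU=\mP(X^{(i)}=0)-\mP(X^{(i)}=1)$. This gives (i) and the value of $|\partial_1U|$ in (iii). If $q_1=1/2$, then $2U=\mE b_m$, where $m$ is the number of nonzero steps among $X_2,\dots,X_d$. Since $b_m$ is nonincreasing, $U$ is smallest for $k=1$, where it is $b_{d-1}/2$, and largest for $k=d$. In the latter case $2X$ has the law of a simple random walk of $2d$ steps, so $U=b_{2d}$. This proves (ii).

For the remaining statements, put $t=\cos\vartheta$ and $u=(1+t)/2$, and let $\Ave{\cdots}$ be the uniform average over $\vartheta$. Then
\[
\partial_iU=\Bigl\langle(1-t)\prod_{j\ne i}\bigl(q_j+(1-q_j)t\bigr)\Bigr\rangle ,
\]
and each factor in the product is $t$ or $u$. In (iii), for $i>1$, this equals $\frac12\Ave{(1-t^2)t^{d-2}}$. It vanishes for odd $d$ and equals $(b_{d-2}-b_d)/2=b_{d-1}/(2d-2)$ for even $d$.

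In (iv) at least one factor is $u$. By the weighted arithmetic--geometric mean inequality, $|\partial_iU|$ is at most a convex combination of
\[
\Ave{(1-t)u^{d-1}}=2(b_{2d-2}-b_{2d})=\frac{b_{2d-2}}d
\quad\text{and}\quad
\Ave{(1-t)u|t|^{d-2}}=\frac{\mathcal I_{d-2}}{2d}.
\]
Here $\mathcal I_m=\Ave{|t|^m}$, which satisfies $\mathcal I_{m+2}=\frac{m+1}{m+2}\mathcal I_m$ and $\mathcal I_{2j}=b_{2j}$. It remains to show that $\mathcal I_m\le2\mathcal I_{2m+2}$. For $m=0$ and $m=1$ this reads $1\le1$ and $2/\pi\le3/4$. It passes from $m$ to $m+2$ because
\[
\frac{m+1}{m+2}\le\frac{(2m+3)(2m+5)}{(2m+4)(2m+6)} .
\]
The final assertion holds at the corners, and hence on the cube by separate convexity.
\end{proof}

\section{Contraction for every degree}\label{app:contr}

We prove Lemma \ref{lem:contr}. We first dominate the derivatives of $F_d$ by a separately convex function, and then examine the corners.

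Since $D\ge1$, Lemma \ref{lem:corner} gives $0\le F_d\le1/2$. Let $\psi(j)=\frac12\{\varphi(j+1)+\varphi(j-1)\}-\varphi(j)$. This equals $0$ for $j=0$, $\xi/2$ for $|j|=1$, and $\varphi(j)\xi^2/(2x)$ otherwise. Thus $0\le\psi\le\xi\varphi/2$. From $D=\mE\varphi(X^{(i)})+(1-q_i)\mE\psi(X^{(i)})$ and $1-q_i\ge1/2$ we obtain
\[
0\le-\frac{\partial_iD}D\le\ell\equiv\frac{2\xi}{\xi+4}<\min\left(2,\frac\xi2\right).
\]
Because $D\,\partial_iF_d=\partial_iU-U\partial_iD/D$, it follows that
\[
D\sum_i|\partial_iF_d|\le\Gamma\equiv\sum_i\max\bigl(|\partial_iU|,\ |\partial_iU+\ell U|\bigr).
\]
The function $\Gamma-D$ is convex in each $q_i$ separately. It is therefore enough to show $\Gamma<D$ at a corner with $k$ coordinates equal to $1/2$.

\emph{Case $k=0$.} Lemma \ref{lem:corner}(i) and $\ell<2$ give $\Gamma=db_{d-1}=\mE|X|$. Since $x>\sqrt3$, we have $\varphi(j)>|j|$ for $|j|\ge3$, while $\varphi(\pm1)=1$. This proves $\Gamma<D$ for odd $d\ge3$. For even $d$ we use $2-x<1/2$ and $\mP(|X|=2)\le2\mP(X=0)$ to get
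\[
D-\Gamma\ge\mP(X=0)-(2-x)\mP(|X|=2)>0 .
\]

In the remaining cases we use $\Gamma\le\sum_i|\partial_iU|+d\ell U$.

\emph{Case $k\ge1$, $d=2$.} For $k=1$ we have $\Gamma\le3/4+\ell/2<1+\xi/4=D$. For $k=2$ we have $\Gamma\le1/2+3\ell/4$ and $D=1+\xi/8$. Here $\Gamma<D$ because
\[
6\ell-\xi=16-\frac{48}{\xi+4}-(\xi+4)\le16-8\sqrt3<4 .
\]

\emph{Case $k\ge1$, $d\ge3$.} Lemma \ref{lem:corner}(iii) and (iv) give $\sum_i|\partial_iU|\le9/16$. Let
\[
\nu_d=(d+1)b_{2d}-1,
\]
which is the value of $\mE\max(|X|-1,0)$ when all $q_i=1/2$. It increases with $d$, and $\nu_3=1/4$. Now $D$ is nonincreasing in each $q_i$, and $\varphi(j)\ge1+\xi\max(|j|-1,0)$. Hence $D\ge1+\xi\nu_d$. Also $dU\le db_{2d}\le1+\nu_d$ by Lemma \ref{lem:corner}(ii). Therefore
\[
\Gamma-D\le-\frac7{16}+\ell-\nu_d(\xi-\ell)\le-\frac7{16}+\frac{5\ell-\xi}4 .
\]
This is negative, since
\[
5\ell-\xi=14-\frac{40}{\xi+4}-(\xi+4)\le14-4\sqrt{10}<\frac74 .
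\]
Lemma \ref{lem:contr} is proved. \qed

\section{Relative errors below $y_c$}\label{app:rel}

We verify the hypotheses of Lemma \ref{lem:slow} in the two cases used for Theorem \ref{th:rate}.

\subsection{The origin, for arbitrary degree}

At $x=1$ we have $D=1$ and $G_d=U$. Lemma \ref{lem:corner} gives $0\le U\le1/2$, and also the middle condition in (\ref{eq:cond}) with $\theta=1/2$. Put $\mathcal B=\sum_iq_i|\partial_iU|$ and consider the corners.

For $k=0$ we have $\mathcal B=0\le U$, and for $k=1$ we have $\mathcal B=U$. For $k\ge2$ and $d\ge3$,
\[
\mathcal B\le\frac{b_{2d-2}}2<\frac{b_{d-1}}2\le U .
\]
For $k=d=2$, $\mathcal B=1/4<3/8=U$. Thus there is an $\eta_d>0$ such that
\[
\mathcal B+\eta_d\sum_{i<j}q_iq_j-U\le0
\]
at every corner. The left-hand side is separately convex, so the inequality holds on the cube.

Take $\sigma=1-\mathcal B/U$ when $U>0$, and $\sigma=0$ otherwise. The first condition in (\ref{eq:cond}) holds, and $q_iq_j\le\sigma U/\eta_d$ for $i\ne j$. No condition is needed for $i=j$, because $\partial_i^2U\equiv0$.

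\subsection{Degree four, for arbitrary real $y$}

Fix $x>0$ and let $0\le w_i\le2/x$. We drop the subscript $d$ in (\ref{eq:PQ}) and write $G=P/Q$. The inequality $xw_1\le2$ gives $xP\le2Q$ for $d=2$ and $d=3$, so $0\le G\le2/x$. Where $G>0$, put $\chi_i=w_i\partial_iG/G$.

For $d=2$,
\[
\chi_i=\frac{w_1w_2}{2+w_1w_2}-\frac{w_i}{x+w_1+w_2}.
\]
Clearly $|\chi_1-\chi_2|<1$ and $-\chi_1-\chi_2<1$. The inequality $\chi_1+\chi_2<1$ is equivalent to $x(w_1w_2-2)<4(w_1+w_2)$, which follows from $xw_1\le2$. By compactness, $|\chi_1|+|\chi_2|\le1-\sigma$ for a constant $\sigma>0$. As $G$ is bounded away from zero, (\ref{eq:cond}) holds for large $C$.

For $d=3$ and $w\ne0$,
\[
\chi_i=\frac{2w_i+e_3}P-\frac{w_i(x+e_1-w_i)}Q .
\]
We claim that for every choice of signs
\begin{equation}
1-\sum_i\pm\chi_i\ge\sigma\equiv\frac{xe_1^2}{PQ}.
\label{eq:signs}
\end{equation}
By symmetry there are four cases. Note that $P\ge2e_1$, so $xe_1/Q\ge\sigma$.

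\emph{Signs $(+,+,+)$.} The left-hand side, multiplied by $PQ$, is
\[
2xe_1^2+4e_1e_2-e_3(6+2x^2+xe_1).
\]
Here $e_3(6+xe_1)\le12e_3\le4e_1e_2$ and $2x^2e_3\le4xw_2w_3\le xe_1^2$. This gives (\ref{eq:signs}).

\emph{Signs $(-,-,-)$.} The left-hand side is
\[
2+\frac{2e_3}P-\frac{xe_1+2e_2}Q\ge\frac{xe_1}Q .
\]

\emph{Signs $(+,+,-)$.} Using $1/P\ge x/(2Q)$, we find that the left-hand side is
\[
\frac{4w_3}P+\frac{x(w_1+w_2-w_3)+2w_1w_2}Q\ge\frac{xe_1}Q .
\]

\emph{Signs $(+,-,-)$.} Put $u=w_2+w_3$. The left-hand side, multiplied by $PQ$, is
\[
(4u+2e_3)Q+(xw_1-xu-2w_2w_3)P .
\]
We have $Q\ge3+w_2w_3+xe_1$. Direct expansion shows that
\[
(4u+2e_3)(3+w_2w_3)\ge2w_2w_3P,\qquad(4u+2e_3)e_1\ge2uP .
\]
The expression is therefore at least $xe_1P$, which completes the proof of (\ref{eq:signs}).

Equation (\ref{eq:signs}) gives $\sigma\le1$ and the first condition in (\ref{eq:cond}). The third follows from $\sigma G=xe_1^2/Q^2$, since $Q$ is bounded. Finally, $P=O(e_1)$, so $e_1=O(\sigma)$, and
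\[
|\partial_iG|\le\frac2{3+x^2}+O(e_1)\le\frac23+O(\sigma).
\]
This is the second condition with $\theta=2/3$. At $w=0$ all three conditions hold with $\sigma=0$.

\end{document}
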